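# Convergence of an Inertial Spectral Projection Method with Non-Vanishing Spectral Parameter: A Short Proof and a Counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the convergence theorem of Awwal et al. for an inertial spectral projection method applied to a Lipschitz continuous pseudomonotone function with a zero in a closed convex set. We give a short proof that the residuals have lower limit zero whenever the spectral parameter does not tend to zero. The proof needs no boundedness estimates, no compactness and no argument by contradiction. The condition on the spectral parameter is weaker than the lower bound on which the original proof relies. That bound does not follow from the stated assumptions, and an example in the plane shows that the theorem as printed is false. For monotone functions, or after inserting absolute values in the spectral formula, the condition holds automatically and the residuals tend to zero.

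*2020 Mathematics Subject Classification.* 90C30; 90C56; 65H10

*Keywords.* derivative-free method, hyperplane projection, spectral parameter, pseudomonotone, global convergence

## 1. Introduction

Let $Q\subset\mathbb R^n$ be closed and convex, and let $\Omega:\mathbb R^n\to\mathbb R^n$ be continuous. We are concerned with the system

$$\Omega(z)=0,\qquad z\in Q. \tag{1}$$

Spectral methods search along $p_k=-\mu_k\Omega(z_k)$, where the scalar $\mu_k$ is computed from a difference of points and the corresponding difference of function values. The classical choices come from unconstrained minimization. They are the two quotients of Barzilai and Borwein [2] and their geometric mean, studied by Dai et al. [3]. La Cruz et al. [4] used safeguarded quotients of this type for nonlinear equations. Zhang and Zhou [6] combined a spectral direction with the hyperplane projection of Solodov and Svaiter [5], and Yu et al. [7] added convex constraints. General frameworks for monotone equations are given in [8, 9].

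Awwal et al. [1] proposed a method of this family, NISPM, in which $\mu_k$ is evaluated at inertial points. Their main result [1, Theorem 3.6] asserts that

$$\liminf_{k\to\infty}\|\Omega(z_k)\|=0 \tag{2}$$

whenever $\Omega$ is pseudomonotone and Lipschitz continuous with constant $L$, and (1) is solvable. Their proof rests on the bounds $1/L\le\mu_k\le\mu_{\max}$ of [1, Eq. (12)].

**The theorem is false as printed, so it cannot be proved in that literal form.** Under the same assumptions on $\Omega$ and $Q$, we prove the following.

- Conclusion (2) holds for every infinite run with $\limsup_k\mu_k>0$. Under the bounds used in [1], the full limit is zero (Theorem 3.5). This covers every run to which the original argument applies.
- Conclusion (2) can fail only if a certain cosine converges to $(1-\sqrt5)/2$. This is impossible when $\Omega$ is monotone, and inserting absolute values in the formula for $\mu_k$ removes the exception for all pseudomonotone $\Omega$ (Corollary 3.6).
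- The exception does occur for the unmodified method, with admissible parameters (Proposition 4.1).

## 2. Motivation

The function $\Omega$ is *pseudomonotone* if

$$\Omega(z')^T(z-z')\ge0\ \Longrightarrow\ \Omega(z)^T(z-z')\ge 0\qquad\text{for all } z,z'\in\mathbb R^n .$$

NISPM forms inertial points $w_k$ in the manner of Polyak [13] and builds $\mu_k$ from $s_{k-1}=w_k-w_{k-1}$ and $\gamma_{k-1}=\Omega(w_k)-\Omega(w_{k-1})$. The bound $\mu_k\ge 1/L$ is derived in [1, Remark 3.3] by a use of the Cauchy–Schwarz inequality that presupposes $s_{k-1}^T\gamma_{k-1}>0$. For a pseudomonotone function this product can be negative, so we keep the condition on $\mu_k$ explicit.

Our main aim is to shorten the convergence argument itself. The proof in [1] bounds $z_k$, $\Omega(z_k)$, $p_k$ and the value $\Omega(v_k)$ at the line search point, one after another. It then shows in two cases that $\|z_k-v_k\|\to0$, bounds the step length from below, and ends with a contradiction. The analysis in [10, Lemma 4.2 and Theorem 4.1], for continuous monotone functions, has the same chain of bounds and then passes to subsequences.

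Two recent arguments for monotone functions are more direct, but neither applies to the line search of NISPM. Hamiss et al. [11, Lemma 9 and Theorem 2] derive their key estimate with a factor $\|\Omega(v_k)\|$ in the acceptance test, which cancels the denominator of the projection step. NISPM truncates this factor at $1$, so the cancellation is lost. Yoon et al. [12, Theorem 3.4] sum a one-step inequality for unconstrained problems, under the different acceptance test $\|\Omega(v_k)-\Omega(z_k)\|\le A\|\Omega(z_k)\|$ with $A\le1$.

We observe that the chain of bounds is unnecessary. Since $z_k-v_k$ is a multiple of $\Omega(z_k)$, the backtracking rule already bounds both $\|\Omega(z_k)\|$ and $\|\Omega(v_k)\|$ by a constant times $\|z_k-v_k\|$. The progress of an iteration is then bounded below by an explicit function of the current residual, and one summation finishes the proof.

The ingredients are classical. The distance inequality (7) below goes back to [5]. The lower bound for a backtracking step is standard (see [10, Lemma 4.3]), and a related Lipschitz estimate of $\|\Omega(v_k)\|$ appears in the rate analysis of [10, Eq. (25)]. What we add is their combination into the estimate (8), the identification of the exceptional case, and the counterexample. Everything we use is proved below, apart from a basic property of the projection onto a convex set.

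Section 3 contains the algorithm and the convergence proof, Section 4 the counterexample, and Section 5 the conclusions.

## 3. The Algorithm and its Global Convergence

We work under the hypotheses of [1]. As in the proof given there, a solution is understood to lie in $Q$.

**Assumption 3.1.**

- The set $Q\subset\mathbb R^n$ is closed and convex.
- The function $\Omega$ is pseudomonotone and Lipschitz continuous on $\mathbb R^n$, with constant $L>0$.
- There is a point $\widehat z\in Q$ with $\Omega(\widehat z)=0$.

**Algorithm 1 (NISPM [1]).**

**Input:** $z_{-1},z_0\in Q$, $\ell\in(0,2)$, $\sigma,\rho\in(0,1)$, $\zeta>0$, $\mu_{\max}>0$, $t\ge1$, $\beta_k\in[0,1)$ and $Tol\ge0$.

**Step 0:** Put $k=0$, $\mu_0=1$ and $w_0=z_0+\beta_0(z_0-z_{-1})$.

**Step 1:** Stop if $\|\Omega(z_k)\|\le Tol$. Otherwise put $p_k=-\mu_k\Omega(z_k)$.

**Step 2:** Let $\theta_k$ be the first of $\zeta,\zeta\rho,\zeta\rho^2,\dots$ for which $v_k=z_k+\theta_kp_k$ satisfies

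$$-\Omega(v_k)^Tp_k\ge\sigma\theta_k\|p_k\|^2\min\{1,\|\Omega(v_k)\|^{1/t}\}. \tag{3}$$

**Step 3:** Stop if $\Omega(v_k)=0$. Otherwise put

$$u_k=\frac{\Omega(v_k)}{\|\Omega(v_k)\|},\qquad d_k=u_k^T(z_k-v_k),\qquad z_{k+1}=\Gamma_Q[z_k-\ell d_ku_k]. \tag{4}$$

**Step 4:** Put $w_{k+1}=z_{k+1}+\beta_k(z_{k+1}-z_k)$.

**Step 5:** Increase $k$ by one. With $s_{k-1}=w_k-w_{k-1}$ and $\gamma_{k-1}=\Omega(w_k)-\Omega(w_{k-1})$, put

$$\mu_k=\min\left\{\frac{\|s_{k-1}\|}{\|\gamma_{k-1}\|}+\frac{\|s_{k-1}\|^2}{s_{k-1}^T\gamma_{k-1}}-\frac{s_{k-1}^T\gamma_{k-1}}{\|\gamma_{k-1}\|^2},\ \mu_{\max}\right\}, \tag{5}$$

and return to Step 1.

**Remark 3.2.** Here $\Gamma_Q$ is the Euclidean projection onto $Q$, so $\|\Gamma_Q[z]-\widehat z\|\le\|z-\widehat z\|$ for all $z$. An *infinite run* is one in which every line search ends and neither stopping test is met. For $Tol>0$, conclusion (2) means that no such run exists. Formula (5) is undefined when $s_{k-1}^T\gamma_{k-1}=0$, and we then take $\mu_k=\mu_{\max}$. This convention is not used in the counterexample.

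**Remark 3.3.** The trial points of Step 2 are $v=z_k-\alpha\Omega(z_k)$ with $\alpha=\zeta\rho^i\mu_k$. After multiplication by $\zeta\rho^i$, the test (3) reads

$$\Omega(v)^T(z_k-v)\ge\sigma\|z_k-v\|^2\min\{1,\|\Omega(v)\|^{1/t}\}. \tag{6}$$

The next lemma and theorem are the entire convergence proof. They do not use (5), so they hold for any rule that produces real numbers $\mu_k$.

**Lemma 3.4.** *Under Assumption 3.1, every iteration that produces $z_{k+1}$ satisfies*

$$\|z_{k+1}-\widehat z\|^2\le\|z_k-\widehat z\|^2-\ell(2-\ell)\,d_k^2 . \tag{7}$$

*If moreover $\mu_k\ge\mu>0$, then, with $a=\min\{\zeta\mu,\ \rho/(L+\sigma)\}$,*

$$d_k\ge\varphi\big(a\|\Omega(z_k)\|\big),\qquad\text{where }\ \varphi(r)=\frac{\sigma r^2}{1+(L+1/a)r}. \tag{8}$$

*Proof.* Since $\Omega(\widehat z)=0$, pseudomonotonicity gives $u_k^T(v_k-\widehat z)\ge0$. Hence $u_k^T(z_k-\widehat z)\ge d_k$, and $d_k\ge0$ by (6). Therefore

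$$\|z_{k+1}-\widehat z\|^2\le\|z_k-\widehat z-\ell d_ku_k\|^2\le\|z_k-\widehat z\|^2-2\ell d_k^2+\ell^2d_k^2,$$

which is (7).

Now let $\mu_k\ge\mu$. A trial point $v=z_k-\alpha\Omega(z_k)$ satisfies

$$\Omega(v)^T(z_k-v)\ge\Omega(z_k)^T(z_k-v)-L\|z_k-v\|^2=(1/\alpha-L)\|z_k-v\|^2, \tag{9}$$

so it passes (6) as soon as $\alpha\le1/(L+\sigma)$. The accepted $\alpha$ is either $\zeta\mu_k$ or $\rho$ times a rejected value, so it is at least $a$. Thus $r=\|z_k-v_k\|$ satisfies

$$r\ge a\|\Omega(z_k)\|,\qquad \|\Omega(v_k)\|\le\|\Omega(z_k)\|+Lr\le(L+1/a)\,r .$$

Divide (6) by $\|\Omega(v_k)\|$ and use $\min\{1,x^{1/t}\}\ge x/(1+x)$ for $x\ge0$. Since $\varphi$ is increasing on $[0,\infty)$,

$$d_k\ge\frac{\sigma r^2}{1+\|\Omega(v_k)\|}\ge\varphi(r)\ge\varphi\big(a\|\Omega(z_k)\|\big).\qquad\square$$

**Theorem 3.5.** *Let Assumption 3.1 hold and let $\{z_k\}$ be an infinite run of Algorithm 1. If $\limsup_k\mu_k>0$, then*

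$$\liminf_{k\to\infty}\|\Omega(z_k)\|=0 .$$

*If $\liminf_k\mu_k>0$, in particular under the bounds of [1, Eq. (12)], then $\|\Omega(z_k)\|\to0$.*

*Proof.* Summing (7) gives $\sum_kd_k^2<\infty$, so $d_k\to0$. The function $\varphi$ is increasing and positive on $(0,\infty)$. By (8), for each $\mu>0$ the residuals tend to zero along the indices with $\mu_k\ge\mu$. For small $\mu$, there are infinitely many such indices under the first hypothesis, and they include all large $k$ under the second. $\square$

It remains to see what the condition on $\mu_k$ means for formula (5). Let $c_k$ be the cosine of the angle between $s_{k-1}$ and $\gamma_{k-1}$, with $c_k=0$ if $s_{k-1}^T\gamma_{k-1}=0$. For $c_k\ne0$, formula (5) becomes

$$\mu_k=\min\left\{\frac{\|s_{k-1}\|}{\|\gamma_{k-1}\|}\,h(c_k),\ \mu_{\max}\right\},\qquad h(c)=1+\frac1c-c, \tag{10}$$

and $\|s_{k-1}\|/\|\gamma_{k-1}\|\ge1/L$. We have $h\ge1$ on $(0,1]$. On $[-1,0)$ the function $h$ decreases from $h(-1)=1$ and vanishes at

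$$c_*=\frac{1-\sqrt5}{2}\approx-0.618 .$$

Since $h'(c)=-1-c^{-2}$,

$$2(c_*-c)\le h(c)\le4(c_*-c)\qquad\text{for } -1\le c\le c_* . \tag{11}$$

**Corollary 3.6.** *Let Assumption 3.1 hold.*

*(a) Every infinite run of Algorithm 1 satisfies (2), except possibly when $c_k\to c_*$.*

*(b) Suppose that $\Omega$ is monotone, or that $n=1$, or that $s_{k-1}^T\gamma_{k-1}$ is replaced by its absolute value in both places in (5). Then every line search ends, and $\|\Omega(z_k)\|\to0$ in every infinite run.*

*Proof.* (a) By (6), $\Omega(v_k)^T(z_k-v_k)\ge0$. Pseudomonotonicity then gives $\theta_k\mu_k\|\Omega(z_k)\|^2=\Omega(z_k)^T(z_k-v_k)\ge0$, so $\mu_k\ge0$. If $c_k\neq0$, this places $c_k$ in $[-1,c_*]\cup(0,1]$, where $h(c)\ge|c-c_*|/2$. Hence, also when $c_k=0$,

$$\mu_k\ge\min\{|c_k-c_*|/(2L),\ \mu_{\max}\}\qquad(k\ge1).$$

So $\limsup_k\mu_k>0$ unless $c_k\to c_*$, and Theorem 3.5 applies.

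(b) In each case $h$ is evaluated only on $\{-1\}\cup(0,1]$, where $h\ge1$. Thus $\mu_k\ge\min\{1,1/L,\mu_{\max}\}$ for all $k$. The line search ends by (9), and Theorem 3.5 applies. $\square$

**Remark 3.7.** Whenever (2) holds, the whole sequence converges to a solution. Indeed, (7) makes $\{z_k\}$ bounded, so (2) provides a cluster point that solves (1), and (7) can be applied with that point as $\widehat z$. If $\inf_k\mu_k>0$, summing (7) over $k<K$ and using (8) also gives $\min_{k<K}\|\Omega(z_k)\|=O(K^{-1/4})$.

## 4. A Test Problem on which the Method Stalls

We now show that the exception in Corollary 3.6(a) occurs. Write $z=(x,y)$ and $Jz=(y,-x)$, and take

$$\Omega(z)=\frac{Jz}{\max\{1,\|z\|^2\}},\qquad Q=\{(x,y)\in\mathbb R^2:\ y\le1\}. \tag{12}$$

This is a positive rescaling of the rotation field, the usual test case for monotone methods.

**Proposition 4.1.** *Problem (12) satisfies Assumption 3.1. Apply Algorithm 1 with*

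$$z_{-1}=z_0=(1,1),\qquad \ell=1,\qquad 0<\zeta\le\tfrac1{48},\qquad Tol<\tfrac1{\sqrt2},$$

*and any admissible $\sigma,\rho,t,\mu_{\max}$. Let $\beta_k\equiv0$, or more generally let $\beta_k\in[0,1)$ be any values for which consecutive inertial points are distinct. Then (5) is defined and positive at every step, the run is infinite, and*

$$\|\Omega(z_k)\|\ge1/\sqrt2\qquad\text{for all }k.$$

*Proof.* *The assumptions.* The origin lies in $Q$ and is the only zero of $\Omega$. The function $\Omega$ is continuous, and its derivative has norm at most $1$ off the unit circle, so $L=1$. Since $J$ is skew-symmetric, $\Omega(z')^T(z-z')$ and $\Omega(z)^T(z-z')$ are both positive multiples of $(Jz')^Tz$. Hence $\Omega$ is pseudomonotone.

*One iteration.* Let $z_k=(x,1)$, and suppose that $\alpha=\theta_k\mu_k$ satisfies $0<\alpha\le x$. With $\eta=\alpha/(1+x^2)$ we have $v_k=(x-\eta,\,1+\eta x)\neq0$. The vector $u_k$ is orthogonal to $v_k$, so $z_k-d_ku_k$ is the orthogonal projection of $z_k$ onto the line $\mathbb Rv_k$. This projection is $v_k/(1+\eta^2)$, and its second coordinate is at least $1$ because $\eta\le x$. Therefore $z_{k+1}=(x^+,1)$ with $x^+=(x-\eta)/(1+\eta^2)$, and

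$$0<x-x^+=\frac{\eta(1+\eta x)}{1+\eta^2}\le\eta(1+x^2)=\alpha. \tag{13}$$

*The spectral parameter.* Define $x_*\in(0,1)$ by $\sin(2\arctan x_*)=-c_*$. Since $\sin(2\arctan\frac12)=\frac45>-c_*$, we have $x_*<\frac12$. Let $w_k=(\xi,1)$ and $w_{k-1}=(\xi',1)$ with distinct $\xi,\xi'\in(x_*,1]$, and put $N=\sqrt{(1+\xi^2)(1+\xi'^2)}$. Direct subtraction gives

$$s_{k-1}=(\xi-\xi')\,(1,0),\qquad\gamma_{k-1}=-\frac{\xi-\xi'}{N^2}\,(\xi+\xi',\ 1-\xi\xi').$$

Because $(\xi+\xi')^2+(1-\xi\xi')^2=N^2$, it follows that

$$\frac{\|s_{k-1}\|}{\|\gamma_{k-1}\|}=N\le2,\qquad c_k=-\frac{\xi+\xi'}{N}=-\sin(\arctan\xi+\arctan\xi').$$

The sine on $[0,\pi/2]$ and the arctangent are strictly increasing and $1$-Lipschitz. Hence $0<c_*-c_k\le(\xi-x_*)+(\xi'-x_*)$, and (10) and (11) give

$$0<\mu_k\le8\big[(\xi-x_*)+(\xi'-x_*)\big]. \tag{14}$$

*Induction.* We claim that $z_k=(x_k,1)$ and that $e_k=x_k-x_*$ satisfies

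$$0<e_{k-1}/2\le e_k\le e_{k-1}. \tag{15}$$

This is true for $k=0$. Suppose that it holds up to index $k$. For $j\le k$ we have $0\le e_{j-1}-e_j\le e_j$, and the inertial parameters are less than $1$. Hence $w_j=(\xi_j,1)$ with $0<\xi_j-x_*\le e_j$. For $k\ge1$, (14) yields

$$0<\mu_k\le8(e_k+e_{k-1})\le24e_k .$$

The bound $0<\mu_k\le24e_k$ also holds for $k=0$, since $\mu_0=1$ and $e_0>\frac12$. The line search ends by (9), and

$$0<\theta_k\mu_k\le24\zeta e_k\le e_k/2<x_k .$$

By (13), $z_{k+1}=(x_{k+1},1)$ and $0<e_k-e_{k+1}\le e_k/2$. This proves (15) for $k+1$. It also shows that $z_{k+1}\ne z_k$, so the choice $\beta_k\equiv0$ does give distinct consecutive inertial points.

Finally, $x_k\in(x_*,1]$ gives $\|\Omega(z_k)\|=(1+x_k^2)^{-1/2}\ge1/\sqrt2$. Since also $\Omega(v_k)\ne0$, neither stopping test is ever met. $\square$

The failure is not caused by switching off the inertia. Since $z_{k+1}\ne z_k$, the requirement $w_{k+1}\ne w_k$ excludes at most one value of $\beta_k$ at each step.

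## 5. Conclusions

For a Lipschitz continuous pseudomonotone function with a zero in $Q$, the convergence of NISPM follows from the two one-step inequalities (7) and (8), provided that the spectral parameter does not tend to zero. The argument uses neither bounds on the generated sequences nor the cap $\mu_{\max}$. Proposition 4.1 shows that the proviso cannot simply be deleted, so [1, Theorem 3.6] needs a correction. Taking absolute values in (5) is enough. It leaves the formula unchanged whenever $s_{k-1}^T\gamma_{k-1}>0$, and it gives $\|\Omega(z_k)\|\to0$ for every infinite run under Assumption 3.1 alone.
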